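\documentclass[a4paper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\J}{\mathcal{J}_g}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\loss}{L(X\to Y)}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\jb}{\bar{\jmath}_n}

\title{Information Loss in Full-Rank Deterministic Systems\\ with Singular Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an input with a density, the information lost in a piecewise bijective system is the difference of the input and output differential entropies plus the mean logarithm of the Jacobian determinant. This paper removes the need for a density. A pointwise form of the identity is proved, as a limit in probability, for every input distribution on $\R^N$ and every piecewise differentiable system whose derivative has rank $N$. Entropy is measured through Gaussian noise of vanishing variance, and the determinant becomes a weighted product of singular values. The identity holds in expectation if the quantized input has finite entropy and the branches of the system satisfy an integrability condition.

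Under these conditions the Jacobian term is evaluated on average over the resolution. For scalar and conformal systems it is the mean of the local dimension times the logarithm of the gain. In general it lies between two sharp bounds that depend on the local dimension and the singular values. In this averaged sense, the determinant formula holds for all such systems from $\R^N$ to $\R^N$ if and only if the input has information dimension $N$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Two rules are commonly used to compute the information that a deterministic system $Y=g(X)$ destroys. If $X$ is discrete with finite entropy, the information loss $\loss=H(X|Y)$ equals $H(X)-H(Y)$, and the gain of the system plays no role. If $X$ has a density on $\R^N$ and $g$ is piecewise bijective with a nonsingular Jacobian matrix $\J$, Geiger and Kubin~\cite[Prop.~7]{GK} showed that
\begin{equation}\label{eq:GK}
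 \loss=h(X)-h(Y)+\E\{\log|\det\J(X)|\},
\end{equation}
provided the terms are finite. Here the gain enters with full weight.

Many signals are covered by neither rule. The state of a stable linear filter driven by random bits, for instance, can have a distribution with no atoms and no density, and a dimension that is not an integer. The left-hand side of~\eqref{eq:GK} is still well defined for such an input, and it is finite whenever $g$ has finitely many branches. On the right-hand side the entropies are undefined, and the determinant turns out to be the wrong correction.

The aim of this paper is a version of~\eqref{eq:GK} that needs no assumption on the fine structure of the input distribution. Let $H_t(X)=I(X;e^tX+Z)$, where $Z$ is standard Gaussian noise. Assume that the quantized input has finite entropy and that $g$ is \emph{tame}: its derivative has rank $N$, its branch index has finite entropy, and the logarithm of the bi-Lipschitz constant of its branches is integrable. We show that
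\begin{equation}\label{eq:intro}
 \loss=\lim_{t\to\infty}\Big(H_t(X)-H_t(Y)+\E\Big\{\sum_{k=1}^N w_{k,t}(X)\log\sigma_k(\J(X))\Big\}\Big).
\end{equation}
The $\sigma_k$ are the singular values, and the weights $w_{k,t}$ are explicit normalized estimation errors. Suppose in addition that the input is scalar and has a local dimension $\delta(x)$. Then the result takes the form
\begin{equation}\label{eq:introscalar}
 \loss=\lim_{T\to\infty}\frac1T\int_0^T\big(H_t(X)-H_t(Y)\big)\,dt+\E\{\delta(X)\log|g'(X)|\}.
\end{equation}
The two classical rules correspond to $\delta=0$ and $\delta=1$.

Only memoryless systems are considered. As in~\eqref{eq:GK}, systems that reduce the dimension of the signal are excluded.

\subsection{Related Work}
The theory around~\eqref{eq:GK} is developed in~\cite{GK} and in the monograph~\cite{GKbook}. The most general extensions known to us keep a density and change the reference measure. Koliander et al.~\cite[Thm.~20]{Kol} proved the transformation rule for one-to-one Lipschitz maps of rectifiable random variables, which have a density with respect to a Hausdorff measure of integer dimension. Vigneaux~\cite{Vig1,Vig2} treated chain rules and mixtures of rectifiable distributions. Mikulasch and Zenke~\cite{MZ} outline the formula, including the loss term, for non-injective maps of a manifold. It is explained in~\cite[Sec.~II]{Kol} that the approach through Hausdorff densities cannot reach fractal distributions. The same section observes that, for these, it is unclear whether R\'enyi's $d$-dimensional entropy~\cite{Renyi} exists.

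In ergodic theory the information loss is called folding entropy~\cite{Ruelle,LW}. Sums of dimensions times Lyapunov exponents are familiar from the work of Ledrappier and Young~\cite{LY}, Hofbauer and Raith~\cite{HR}, and Feng and Hu~\cite{FH}. Those results concern invariant measures and rely on iteration, whereas~\eqref{eq:intro} concerns a single application of a map to an unrelated input. A geometric relative of~\eqref{eq:introscalar} is the formula of Freiberg and Kombrink~\cite{FK} for the average Minkowski content of conformal images of self-similar sets. Averaging over logarithmic scales follows Bedford and Fisher~\cite{BF}, and our upper bound is the logarithm of Falconer's singular value function~\cite{Fal}.

Several of our tools are borrowed. The growth rate of $H_t$ is known to be the information dimension~\cite{GS,WV}; we need the term of constant order. The derivative formula behind Lemma~\ref{lem:channel} is a form of the relation between information and estimation in Gaussian noise~\cite{GSV,PV,Ver}. Aishwarya and Li~\cite{AL} showed that a contraction cannot increase $H_t$, by interpolating between two maps in a space of higher dimension. We use that device to obtain an $L^1$ estimate for the pointwise information. The decomposition into almost linear pieces is the one used to prove the area formula~\cite[3.2.2]{Fed}.

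\subsection{Outline and Contributions}
Section~\ref{sec:def} defines the entropy and the Jacobian term at finite resolution. Section~\ref{sec:main} contains the main result, Proposition~\ref{prop:main}. Its pointwise part holds for every input distribution and needs only a derivative of rank $N$ on each piece. It implies~\eqref{eq:GK} and the rectifiable versions of~\eqref{eq:GK}.

Section~\ref{sec:dim} evaluates the Jacobian term on average over the resolution, for tame systems and inputs with finite quantized entropy. We obtain sharp bounds in terms of the local dimension (Proposition~\ref{prop:dim}), which coincide for conformal systems. We characterize the inputs for which the determinant is always correct (Proposition~\ref{prop:det}). For homogeneous self-similar inputs we show that the averaged term converges for every tame system (Proposition~\ref{prop:ss}). Section~\ref{sec:outlook} lists what remains open. The longer proofs are in the appendices.

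\section{Definition and Elementary Properties of Entropy at Finite Resolution}\label{sec:def}

\subsection{Notation}
Logarithms are natural, $\log^+=\max\{\log,0\}$, and $\eta(p)=-p\log p$. The input $X$ is a random variable (RV) in $\R^N$ with distribution $P_X$. All sets and maps are Borel. The letter $Z$ denotes an independent standard Gaussian vector of the appropriate dimension.

We write $\hat X_n=2^{-n}\lfloor 2^nX\rfloor$ for the quantized input, $Q_n(x)$ for the quantization cube containing $x$, and $T_n=n\log2$. The information dimension is $d(X)=\lim_n H(\hat X_n)/T_n$, if the limit exists. As in~\cite{GK}, the information loss is
\[
 \loss=H(X|Y)=\int H(X|Y=y)\,dP_Y(y).
\]
A matrix $A$ with $N$ columns is identified with a linear map, and its singular values are $\sigma_1(A)\ge\dots\ge\sigma_N(A)$. The identity matrix is $\Id$. We write $A\preceq B$ if $|Av|\le|Bv|$ for all $v$.

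\subsection{Entropy and Jacobian Term at Finite Resolution}
\begin{definition}[Pointwise Information and Jacobian Term]\label{def:info}
For a map $\phi$ from $\R^N$ to a Euclidean space, let
\begin{equation}\label{eq:info}
 \imath(x;\phi)=D\big(P_{\phi(x)+Z}\,\|\,P_{\phi(X)+Z}\big)=-\E\Big\{\log\int e^{Z\cdot u-|u|^2/2}\,dP_X(x')\Big\},
\end{equation}
where $u=\phi(x')-\phi(x)$. For a matrix $A$ with $N$ columns, the \emph{Jacobian term} at resolution $t$ is
\begin{equation}
 j_t(x,A)=\imath(x;e^tA)-\imath(x;e^t\Id).
\end{equation}
\end{definition}

Restricting the integral to a set of positive probability on which $\phi$ is bounded shows that $\imath(x;\phi)$ is always finite. Its mean is $I(X;\phi(X)+Z)$. In particular,
\[
 H_t(X)=\E\{\imath(X;e^t\Id)\},\qquad H_t(Y)=\E\{\imath(X;e^tg)\}.
\]
If $A\preceq B$, then $A=KB$ with $\|K\|\le1$. The observation $AX+Z$ can then be simulated by applying $K$ to $BX+Z$ and adding independent Gaussian noise. By data processing,
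\begin{equation}\label{eq:mono}
 A\preceq B\quad\Longrightarrow\quad\imath(x;A)\le\imath(x;B)\ \text{ for all }x.
\end{equation}
Thus $\imath(x;A)$ depends on $A$ only through $A^TA$.

\begin{lem}[Change of the Channel]\label{lem:channel}
The following hold for every $P_X$.

(a) Let $V$ be orthogonal, let $a_k,b_k>0$, and let $B_s=\diag(a_k^{1-s}b_k^s)V^T$. Let $\tilde X_s$ be the posterior mean of $X$ given $B_sX+Z$. Then
\begin{equation}\label{eq:weights}
 \imath(x;B_1)-\imath(x;B_0)=\sum_{k=1}^Nw_k(x)\log\frac{b_k}{a_k},\qquad
 w_k(x)=\int_0^1\E\big\{(B_s(\tilde X_s-X))_k^2\,\big|\,X=x\big\}\,ds,
\end{equation}
and $\E\{w_k(X)\}\le1$.

(b) Let $\phi$ and $\psi$ take values in $\R^a$ and $\R^b$. Suppose that
\[
 e^{-\lambda}|\phi(x)-\phi(x')|\le|\psi(x)-\psi(x')|\le e^{\lambda}|\phi(x)-\phi(x')|
\]
for all $x,x'$ in a set of probability one, where $\lambda\ge0$. Then $\E|\imath(X;\psi)-\imath(X;\phi)|\le6(a+b)\lambda$.
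\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:channel}.
\end{IEEEproof}

Let $A$ have rank $N$, and let the columns of $V$ be its right singular vectors. Part (a) with $a_k=e^t$ and $b_k=e^t\sigma_k(A)$ gives
\begin{equation}\label{eq:jweights}
 j_t(x,A)=\sum_{k=1}^Nw_k(x)\log\sigma_k(A).
\end{equation}
For $A=\J(x)$ these are the weights $w_{k,t}(x)$ of~\eqref{eq:intro}. The bound in part (b) is unchanged when both maps are multiplied by $e^t$, which will allow us to linearize the system at all resolutions at once.

We next restrict the input to a set $C$ with $p=P_X(C)>0$. Let $\imath_C$ denote the quantity~\eqref{eq:info} computed for the distribution of $X$ given $X\in C$. With $\pi(y)=\Pr(X\in C\,|\,\phi(X)+Z=y)$, put
\[
 r_C(x;\phi)=-\E\{\log\pi(\phi(x)+Z)\}\ge0,\qquad R_C(\phi)=\int_Cr_C(x;\phi)\,dP_X(x).
\]

\begin{lem}[Localization]\label{lem:loc}
For $x\in C$,
\begin{equation}\label{eq:loc}
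 \imath(x;\phi)=\imath_C(x;\phi)-\log p-r_C(x;\phi).
\end{equation}
Moreover $R_C(\phi)\le\eta(p)$, and $R_C(A)\ge R_C(B)$ if $A\preceq B$. As $t\to\infty$,
\begin{equation}\label{eq:loclim}
 r_C(x;e^t\phi)\to-\log\Pr\big(X\in C\,\big|\,\phi(X)=\phi(x)\big)\quad\text{in }L^1(P_X|_C).
\end{equation}
The limit is zero if $\phi$ is injective.
\end{lem}
\begin{IEEEproof}
The density of $\phi(X)+Z$ given $X\in C$ is $\pi/p$ times its unconditional density, which gives~\eqref{eq:loc}. We have $R_C(\phi)=\E\{\eta(\pi(\phi(X)+Z))\}$, and the argument of $\eta$ has mean $p$. Degrading the observation replaces this argument by a conditional expectation. Both claims on $R_C$ therefore follow from the concavity of $\eta$.

Let $\Pi=\Pr(X\in C|\phi(X))$ and $\Pi_t=\Pr(X\in C|\phi(X)+e^{-t}Z)$. Then $\Pi_t=\E\{\Pi|\phi(X)+e^{-t}Z\}$. For bounded continuous $f$,
\[
 \|\Pi-\Pi_t\|_2\le\|\Pi-f(\phi(X)+e^{-t}Z)\|_2\to\|\Pi-f(\phi(X))\|_2 .
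\]
The last norm can be made arbitrarily small, so $\Pi_t\to\Pi$ in $L^2$. Further, $\Pr(X\in C,\Pi_t\le a)=\E\{\Pi_t1_{\Pi_t\le a}\}\le a$, and the same holds for $\Pi$. On the event $X\in C$, the RVs $\log\Pi_t$ are thus uniformly integrable and converge to $\log\Pi$ in probability. Hence they converge in $L^1$, and conditioning on $X$ gives~\eqref{eq:loclim}.
\end{IEEEproof}

Apply Lemma~\ref{lem:channel}(a) to the conditional distribution and use~\eqref{eq:loc}. For $A$ of rank $N$ and $\lambda\ge0$ this gives
\begin{equation}\label{eq:sandwich}
 \int_C\big(\imath(x;e^{t+\lambda}A)-\imath(x;e^{t-\lambda}A)\big)\,dP_X(x)\le2N\lambda p+R_C(e^{t-\lambda}A).
\end{equation}
The last term is at most $\eta(p)$ and tends to zero as $t\to\infty$.

\subsection{Interplay with Quantization}
\begin{definition}[Local Dimension]
The local dimension at level $n\ge1$ is
\[
 \delta_n(x)=\min\Big\{N,\,-\frac{\log P_X(Q_n(x))}{T_n}\Big\}.
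\]
We say that $X$ has local dimension $\delta$ if $\delta_n(X)\to\delta(X)$ in probability.
\end{definition}

\begin{lem}[Noise and Quantization]\label{lem:quant}
There is a constant $c_N$ such that, for all $P_X$ and all $n\ge0$,
\begin{equation}\label{eq:quant}
 \E\big|\imath(X;2^n\Id)+\log P_X(Q_n(X))\big|\le c_N .
\end{equation}
Moreover $\imath(X;2^n\Id)/T_n-\delta_n(X)\to0$ in probability. The entropy $H_t(X)$ is finite if and only if $H(\hat X_0)$ is finite, and then $\E\{\delta_n(X)\}-H(\hat X_n)/T_n\to0$.
\end{lem}
\begin{IEEEproof}
Apply~\eqref{eq:loc} to each cube $Q$ of level $n$ with positive probability. Jensen's inequality in~\eqref{eq:info} gives $0\le\imath_Q(x;2^n\Id)\le N/2$ on $Q$. Also
\[
 \sum_QR_Q(2^n\Id)=H(\hat X_n|2^nX+Z)\le H\big(\lfloor2^nX+Z\rfloor-\lfloor2^nX\rfloor\big).
\]
The coordinates of the last RV are integers with mean absolute value at most $2$, so its entropy is bounded. This proves~\eqref{eq:quant}. The claim on finiteness follows from the case $n=0$ and Lemma~\ref{lem:channel}(a).

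A unit cube contains $e^{NT_n}$ cubes of level $n$. Hence $P_X(Q_n(X))/P_X(Q_0(X))<e^{-NT_n-a}$ has probability at most $e^{-a}$. It follows that
\[
 0\le-\log P_X(Q_n(X))-T_n\delta_n(X)\le-\log P_X(Q_0(X))+\zeta_n,
\]
where $\zeta_n\ge0$ and $\E\{\zeta_n\}\le1$. Dividing by $T_n$ gives the remaining claims.
\end{IEEEproof}

\section{Information Loss for Arbitrary Input Distributions}\label{sec:main}

\subsection{Regular and Tame Systems}
\begin{definition}[Regular and Tame Systems]\label{def:tame}
A system $g{:}\ \R^N\to\R^M$ is \emph{regular} for $X$ if there are countably many disjoint sets $\cX_i$ of total probability one, and a Borel family of $M\times N$ matrices $\J(x)$ of rank $N$, such that for every $x\in\cX_i$
\[
 g(x')-g(x)=\J(x)(x'-x)+o(|x'-x|)\quad\text{as }x'\to x\text{ within }\cX_i .
\]
Let $W=i$ if $X\in\cX_i$. The system is \emph{tame} if, in addition, $H(W)<\infty$ and there are numbers $\lambda_i\ge0$ with $\E\{\lambda_W\}<\infty$ for which the following holds. For $x\in\cX_i$ and $x'\in\cX_i\setminus\{x\}$, the singular values of $\J(x)$ and the ratios $|g(x')-g(x)|/|x'-x|$ lie in $[e^{-\lambda_i},e^{\lambda_i}]$.
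\end{definition}

Every piecewise bijective function in the sense of~\cite{GK} is regular. The derivative is constrained only along $\cX_i$. If $\cX_i$ lies in a submanifold on which $g$ has an injective derivative, that derivative can be completed to a matrix of rank $N$, after appending zeros to $Y$ if $M<N$.

For smooth systems and bounded inputs, tameness needs no more than the integrability that~\eqref{eq:GK} already requires.

\begin{lem}[A Criterion for Tameness]\label{lem:tame}
Let $X$ take values in a compact convex set, and let $g$ have an $\alpha$-H\"older derivative on a neighborhood of this set, with $\alpha>0$. If $\E|\log\sigma_N(\J(X))|<\infty$, then $g$ is tame.
\end{lem}
\begin{IEEEproof}
Let $\kappa(x)=\lceil\log^+(1/\sigma_N(\J(x)))\rceil$. Split the set $\{\kappa=k\}$ by a grid of side length $ce^{-k/\alpha}$. For small $c$, any two points of one piece satisfy
\[
 |g(x')-g(x)-\J(x)(x'-x)|\le\tfrac12e^{-k}|x'-x| .
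\]
On this piece one can thus take $\lambda_i=k+c'$. There are at most $c''e^{kN/\alpha}$ such pieces. Hence $H(W)\le H(\kappa(X))+\log c''+N\E\{\kappa(X)\}/\alpha$, which is finite because $\kappa(X)$ has finite mean.
\end{IEEEproof}

\subsection{Information Loss in Regular and Tame Systems}
Define the pointwise loss as $\ell(x)=-\log P_{X|Y=g(x)}(\{x\})$. The following is our main result.

\begin{prop}[Information Loss without a Density]\label{prop:main}
Let $X$ be any RV in $\R^N$, let $g$ be regular for $X$, and let $Y=g(X)$. Then $\loss=\E\{\ell(X)\}$ and, as $t\to\infty$,
\begin{equation}\label{eq:pointwise}
 \imath(X;e^t\Id)-\imath(X;e^tg)+j_t(X,\J(X))\to\ell(X)\quad\text{in probability.}
\end{equation}
If $g$ is tame, the families $\imath(X;e^t\Id)-\imath(X;e^tg)$ and $j_t(X,\J(X))$, $t\in\R$, are uniformly integrable, and~\eqref{eq:pointwise} holds in $L^1$. If also $H(\hat X_0)<\infty$, then
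\begin{equation}\label{eq:main}
 \loss=\lim_{t\to\infty}\Big(H_t(X)-H_t(Y)+\E\{j_t(X,\J(X))\}\Big),
\end{equation}
and all terms are finite.
\end{prop}

\begin{IEEEproof}
\emph{Step 1: Cells.} Fix $\epsilon>0$. We construct countably many disjoint \emph{$\epsilon$-cells} $C$, each of positive probability and together of probability one. Each has an invertible $N\times N$ matrix $A=A_C$ such that, for $x,x'\in C$,
\begin{equation}\label{eq:cells}
 e^{-\epsilon}A\preceq\J(x)\preceq e^{\epsilon}A,\qquad
 e^{-\epsilon}|A(x'-x)|\le|g(x')-g(x)|\le e^{\epsilon}|A(x'-x)| .
\end{equation}
For an index $i$, an invertible rational matrix $A$, and an integer $m\ge1$, consider the set of $x\in\cX_i$ for which~\eqref{eq:cells} holds for all $x'\in\cX_i$ with $|x'-x|<1/m$. This set is Borel: since $g|_{\cX_i}$ is continuous, it suffices to test a countable dense set of $x'$. These sets cover $\cX_i$, as one sees by taking $A$ close to $(\J(x)^T\J(x))^{1/2}$ and then $m$ large. Cut them into pieces of diameter less than $1/m$, make the pieces disjoint, and discard the null sets.

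The map $g$ is injective on each cell. For almost every $y$, the measure $P_{X|Y=y}$ is concentrated on the preimage of $y$ within the cells, and is therefore discrete. This gives $\loss=\E\{\ell(X)\}$ and
\begin{equation}\label{eq:ell}
 \ell(x)=-\log\Pr(X\in C\,|\,Y=g(x))\quad\text{for almost all }x\in C .
\end{equation}

\emph{Step 2: Convergence.} The left-hand side of~\eqref{eq:pointwise} is $\xi_t(X)$, where $\xi_t(x)=\imath(x;e^t\J(x))-\imath(x;e^tg)$. On a cell $C$ of probability $p$, equation~\eqref{eq:loc} yields
\begin{align*}
 \xi_t(x)-\ell(x)={}&\big[\imath(x;e^t\J(x))-\imath(x;e^tA)\big]+\big[\imath_C(x;e^tA)-\imath_C(x;e^tg)\big]\\
 &-r_C(x;e^tA)+\big[r_C(x;e^tg)-\ell(x)\big].
\end{align*}
We integrate the absolute value of each term over $C$. By~\eqref{eq:mono}, \eqref{eq:cells}, and~\eqref{eq:sandwich}, the first contributes at most $2N\epsilon p+o(1)$. By Lemma~\ref{lem:channel}(b), applied to the distribution of $X$ given $C$, the second contributes at most $6(N+M)\epsilon p$. The third tends to zero by~\eqref{eq:loclim}, since $A$ is injective. The fourth tends to zero by~\eqref{eq:loclim} and~\eqref{eq:ell}.

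The integral of $\min\{1,|\xi_t-\ell|\}$ over $C$ never exceeds $p$, so the upper limits may be summed over the cells:
\[
 \limsup_{t\to\infty}\E\big\{\min\{1,|\xi_t(X)-\ell(X)|\}\big\}\le(8N+6M)\epsilon .
\]
Since $\epsilon$ is arbitrary, this proves~\eqref{eq:pointwise}.

\emph{Step 3: Uniform integrability.} Let $g$ be tame, and let $S\subseteq\cX_i$ have probability $q>0$. By~\eqref{eq:mono} and~\eqref{eq:sandwich},
\[
 \int_S|j_t(x,\J(x))|\,dP_X\le2N\lambda_iq+\eta(q).
\]
By~\eqref{eq:loc} and Lemma~\ref{lem:channel}(b),
\[
 \int_S|\imath(x;e^t\Id)-\imath(x;e^tg)|\,dP_X\le6(N+M)\lambda_iq+2\eta(q).
\]
For an arbitrary set $S$, apply these bounds to $S\cap\cX_i$ and sum over $i$. Each summand is independent of $t$ and tends to zero with $P_X(S)$. Since $\eta$ increases on $[0,1/e]$, all but at most two summands are dominated by a constant times $\lambda_iP_X(\cX_i)+\eta(P_X(\cX_i))$. This sequence has the finite sum $\E\{\lambda_W\}+H(W)$. Both families are therefore uniformly integrable, and~\eqref{eq:pointwise} holds in $L^1$.

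If $H(\hat X_0)<\infty$, then $H_t(X)$ is finite by Lemma~\ref{lem:quant}. Hence $H_t(Y)$ is finite too, and taking expectations gives~\eqref{eq:main}.
\end{IEEEproof}

Together with~\eqref{eq:jweights} this proves~\eqref{eq:intro}. The input need not have a local dimension or an information dimension. As in~\eqref{eq:GK}, the correction at a point involves the system only through its derivative at that point. Neither hypothesis on the system can simply be omitted.

\begin{example}[Role of the Hypotheses]\label{ex:hyp}
Let $K$ be a positive integer RV with infinite entropy, $X=1/K$, and $Y=K$. With singletons as pieces and $\J=1$, this system is regular and lossless. However $H_t(X)<\infty=H_t(Y)$, so regularity alone does not give~\eqref{eq:main}.

Next let $B_k$ be independent fair bits, $X=\sum_{k\ge1}B_k4^{-k}$, and $Y=\sum_{k\ge1}B_k8^{-k}$. If two bit sequences first differ at position $k$, then $|x-x'|\ge\frac23\,4^{-k}$ and $0<|y-y'|\le\frac87\,8^{-k}$. On the support of $X$ the system is thus injective and Lipschitz, with derivative zero. The loss is zero, while the expression in~\eqref{eq:main} equals $-H_t(Y)$ and tends to $-\infty$. So the rank condition cannot be dropped.\footnote{Here the relative information transfer of~\cite{GK} is $1$, whereas $d(Y)/d(X)=2/3$. Hence~\cite[Prop.~4]{GK} does not hold for all Lipschitz systems. We do not use that statement.}
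\end{example}

\subsection{Inputs with a Density}
When there is a density, the three terms of~\eqref{eq:pointwise} converge separately after centering. This recovers the known formulas, and tameness is not needed.

\begin{cor}[Continuous and Rectifiable Inputs]\label{cor:density}
Let $1\le m\le N$. Let $X$ have a density $f_X$ with respect to the $m$-dimensional Hausdorff measure on a countable union of $m$-dimensional $C^1$ submanifolds, and let $g$ be regular. Then $Y$ has a density $f_Y$ of the same kind. Let $J(x)$ be the factor by which $\J(x)$ multiplies $m$-dimensional volume in the tangent space at $x$, and let $c_t=mt-\frac m2\log(2\pi e)$. Then, in probability,
\[
 \imath(X;e^t\Id)-c_t\to-\log f_X(X),\qquad\imath(X;e^tg)-c_t\to-\log f_Y(Y),\qquad j_t(X,\J(X))\to\log J(X).
\]
Consequently $\loss=\E\{-\log f_X(X)+\log f_Y(Y)+\log J(X)\}$.
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:density}.
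\end{IEEEproof}

For $m=N=M$ this is~\eqref{eq:GK}, and for injective $g$ it is the rule of~\cite{Kol}. For a discrete input, Lemma~\ref{lem:loc} applied to singletons shows that the Jacobian term tends to zero.

\section{Information Loss and Local Dimension}\label{sec:dim}
Throughout this section we assume $H(\hat X_0)<\infty$. For a singular input, the entropy difference and the Jacobian term in~\eqref{eq:main} may both oscillate although their sum converges. To separate them we average over the resolution:
\[
 \Delta_n=\frac1{T_n}\int_0^{T_n}\big(H_t(X)-H_t(Y)\big)\,dt,\qquad\jb(x,A)=\frac1{T_n}\int_0^{T_n}j_t(x,A)\,dt .
\]
For a tame system the first integrand is bounded, so restricting the upper limit to the values $T_n$ is immaterial. Proposition~\ref{prop:main} gives
\begin{equation}\label{eq:avg}
 \loss=\Delta_n+\E\{\jb(X,\J(X))\}+o(1).
\end{equation}

\subsection{Sharp Bounds and Conformal Systems}
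For $0\le\delta\le N$, let $\Lambda^+_\delta(A)$ and $\Lambda^-_\delta(A)$ be the maximum and the minimum of
\[
 \sum_{k=1}^Nw_k\log\sigma_k(A)\qquad\text{subject to}\quad0\le w_k\le1,\quad\sum_{k=1}^Nw_k=\delta .
\]
The maximum puts the weight on the largest singular values, and the minimum puts it on the smallest.

\begin{prop}[Information Loss and Local Dimension]\label{prop:dim}
Let $H(\hat X_0)<\infty$ and let $g$ be tame. Then, as $n\to\infty$,
\begin{equation}\label{eq:bounds}
 \E\big\{\Lambda^-_{\delta_n(X)}(\J(X))\big\}-o(1)\le\loss-\Delta_n\le\E\big\{\Lambda^+_{\delta_n(X)}(\J(X))\big\}+o(1).
\end{equation}
The bounds are sharp. For every $A$ of rank $N$, every $\delta\in[0,N]$, and every $\nu\in[\Lambda^-_\delta(A),\Lambda^+_\delta(A)]$, there is a bounded $X$ with constant local dimension $\delta$ such that $\loss-\Delta_n\to\nu$ for $Y=AX$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:dim}.
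\end{IEEEproof}

The interval $[\Lambda^-_\delta(A),\Lambda^+_\delta(A)]$ is a single point exactly when $\delta=0$, when $\delta=N$, or when all singular values agree. These are thus the only cases in which the dimension and the derivative determine the Jacobian term.

Call $g$ \emph{conformal} if all singular values of $\J(x)$ have a common value, denoted by $|g'(x)|$. Every regular system with a scalar input is conformal.

\begin{cor}[Scalar and Conformal Systems]\label{cor:conf}
Let $H(\hat X_0)<\infty$ and let $g$ be tame and conformal. Then
\begin{equation}
 \loss=\lim_{n\to\infty}\big(\Delta_n+\E\{\delta_n(X)\log|g'(X)|\}\big).
\end{equation}
If $X$ has local dimension $\delta$, then $\Delta_n$ converges and~\eqref{eq:introscalar} holds.
\end{cor}
\begin{IEEEproof}
The two expectations in~\eqref{eq:bounds} coincide. The second claim follows by dominated convergence, with majorant $N\lambda_W$.
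\end{IEEEproof}

\begin{example}[Polynomials with a Cantor Input]
Let $X=2\sum_{k\ge1}S_k3^{-k}$ with independent fair signs $S_k$, and let $d=\log2/\log3$. An interval of length $r$ has probability $O(r^d)$, and $O(2^{nd})$ intervals of level $n$ meet the support. Hence $X$ has local dimension $d$, and $F(t)=H_t(X)-td$ is bounded for $t\ge0$ by Lemma~\ref{lem:quant}. Conditioning on $S_1$ gives
\[
 F(t)-F(t-\log3)=-H(S_1|e^tX+Z).
\]
The two halves of the support are separated by a gap, so by Fano's inequality the right-hand side is integrable over $t\ge0$. Therefore $\int_{T-\log3}^TF(t)\,dt$ converges, and the limit
\[
 h_d(X)=\lim_{T\to\infty}\frac1T\int_0^T(H_t(X)-td)\,dt+\frac d2\log(2\pi e)
\]
exists. It is a smoothed and averaged variant of R\'enyi's $d$-dimensional entropy.

Every nonconstant polynomial $g$ is tame by Lemma~\ref{lem:tame}, since the bound $O(r^d)$ makes $\log|g'(X)|$ integrable. By Corollary~\ref{cor:conf}, $h_d(Y)$ exists as well, and
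\[
 \loss=h_d(X)-h_d(Y)+d\,\E\{\log|g'(X)|\}.
\]
The square-law device loses exactly the sign, so $h_d(X^2)=h_d(X)+d\,\E\{\log|2X|\}-\log2$.
\end{example}

\begin{example}[Leaky Accumulator]
Let $0<\beta<1$, and let $S=\sum_{k\ge0}\beta^kB_k$ be the stationary state of a first-order filter driven by fair bits. A new bit $B$ produces the state $Y=\beta S+B$, which has the distribution of $S$. Encode the pair $(S,B)$ as $X=S+cB$ with $c>1/(1-\beta)$. The update is then a scalar system with two branches of slope $\beta$. Since $H_t(X)-H_t(Y)=I(B;e^tX+Z)\to\log2$, Corollary~\ref{cor:conf} and Lemma~\ref{lem:quant} give
\[
 \loss=\log2-d(S)\log(1/\beta).
\]
This agrees with the dimension formula of Feng and Hu~\cite{FH}. For $\beta=(\sqrt5-1)/2$ one has $d(S)\approx0.9957$~\cite{AZ}, and the loss is about $0.309$ bit. Using the determinant would give $0.306$ bit.
\end{example}

\subsection{Validity of the Determinant Formula}
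The determinant does not require a density. The exact condition is full information dimension, and under it the Gaussian noise can be replaced by the uniform quantizer of~\cite{GK}.

\begin{prop}[Determinant Formula and Full Dimension]\label{prop:det}
If $H(\hat X_0)<\infty$, the following are equivalent.

(i) $d(X)=N$.

(ii) Every tame $g{:}\ \R^N\to\R^N$ satisfies $\loss=\lim_n\Delta_n+\E\{\log|\det\J(X)|\}$.

(iii) Every tame $g{:}\ \R^N\to\R^N$ satisfies
\[
 \loss=\lim_{n\to\infty}\frac1n\sum_{k=1}^n\big(H(\hat X_k)-H(\hat Y_k)\big)+\E\{\log|\det\J(X)|\}.
\]
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:det}.
\end{IEEEproof}

\begin{example}[A Singular Input of Full Dimension]
Let the binary digits of $X\in[0,1]$ be independent fair bits, except that those in positions $k^3+1,\dots,k^3+k$ are zero for every $k\ge1$. Then $P_X$ is singular and $d(X)=1$, so Proposition~\ref{prop:det} applies.

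The averages in (ii) and (iii) are needed. For $Y=2X$, the difference $H(\hat X_n)-H(\hat Y_n)$ takes each of the values $0$ and $-\log2$ infinitely often. By~\eqref{eq:quant}, $H_t(X)$ grows by at most $2c_1$ across each block of zeros. Hence $H_t(X)-H_t(Y)$ has upper limit $0$, while its average tends to $-\log2$.
\end{example}

\subsection{Self-Similar Inputs}
For a non-conformal system and an intermediate dimension, the Jacobian term depends on the geometry of the input. If the input is homogeneous self-similar, a single function of a matrix captures this geometry. No separation condition is needed.

\begin{prop}[Information Loss for Self-Similar Inputs]\label{prop:ss}
Let $X=\sum_{k\ge0}\beta^kU_k$, where $0<\beta<1$ and the $U_k$ are independent and identically distributed on a finite subset of $\R^N$. Then
\[
 \Phi(A)=\lim_{T\to\infty}\frac1T\int_0^T\big(H_t(AX)-H_t(X)\big)\,dt
\]
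exists for every $A$ of rank $N$. For every tame $g$, the sequence $\Delta_n$ converges and
\[
 \loss=\lim_{n\to\infty}\Delta_n+\E\{\Phi(\J(X))\}.
\]
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:ss}.
\end{IEEEproof}

The response of such an input to linear systems thus determines the Jacobian term of every tame nonlinear system.

\section{Open Issues and Outlook}\label{sec:outlook}
Our results do not cover systems that reduce the dimension of the signal. Example~\ref{ex:hyp} suggests that a formula for them would have to involve more than the first derivative. Lipschitz systems that fail to be differentiable on the set carrying a singular input are also left open.

Tameness is sufficient for passing from~\eqref{eq:pointwise} to~\eqref{eq:main}, but we have not identified a necessary and sufficient condition. It would also be useful to know which functions $\Phi$ can occur in Proposition~\ref{prop:ss}. Proposition~\ref{prop:dim} constrains their values one matrix at a time.

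\section{Conclusion}
The relation between information loss, entropy, and the derivative of a system does not depend on the existence of a density. For regular systems it holds, as a limit in probability, for every input. For tame systems and inputs with finite quantized entropy it holds in expectation. In the latter setting, after averaging over the resolution, the local dimension gives the total weight of the logarithmic singular values, and the determinant is correct for all systems precisely when the information dimension is full.

\appendices
\section{Proof of Lemma~\ref{lem:channel}}\label{app:channel}
We first derive a derivative formula. Let $\theta$ be a map into a Euclidean space. Let $K_s$ be square matrices that are continuous in $s\in[0,1]$, and invertible and continuously differentiable for $s\in(0,1)$. Fix $x$ and put
\[
 u=K_s(\theta(x')-\theta(x)),\qquad\Xi(z)=\int e^{z\cdot u-|u|^2/2}\,dP_X(x').
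\]
Let $\langle\cdot\rangle$ denote the mean over $x'$ under the density $e^{z\cdot u-|u|^2/2}/\Xi(z)$ with respect to $P_X$. This is the posterior mean given that $K_s\theta(X)+Z$ equals $K_s\theta(x)+z$.

The integrand of $\Xi$ is at most $e^{|z|^2/2}$, and $\theta$ is bounded on a set of positive probability. Hence $|\log\Xi(z)|\le c(1+|z|^2)$ uniformly in $s$. By dominated convergence, $\imath(x;K_s\theta)=-\E\{\log\Xi(Z)\}$ is continuous on $[0,1]$. Jensen's inequality gives
\[
 \langle|u-z|^2\rangle\le2\log\big\langle e^{|u-z|^2/2}\big\rangle=|z|^2-2\log\Xi(z),
\]
so $\langle|u|^2\rangle\le c'(1+|z|^2)$. The $s$-derivative of $u$ satisfies $|\dot u|\le c''|u|$ on compact subsets of $(0,1)$. These bounds justify differentiation under the integrals and Gaussian integration by parts. Since $\mathrm{div}_z\langle\dot u\rangle=\langle u\cdot\dot u\rangle-\langle u\rangle\cdot\langle\dot u\rangle$, we obtain
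\begin{equation}\label{eq:deriv}
 \frac{d}{ds}\imath(x;K_s\theta)=\E\{\langle u\cdot\dot u\rangle-Z\cdot\langle\dot u\rangle\}=\E\{\langle u\rangle\cdot\langle\dot u\rangle\}.
\end{equation}

(a) Take $\theta(x)=V^Tx$ and $K_s=\diag(a_k^{1-s}b_k^s)$. Then $\dot u_k=u_k\log(b_k/a_k)$, and integrating~\eqref{eq:deriv} gives~\eqref{eq:weights}. Moreover $B_s(\tilde X_s-X)=Z-\E\{Z|B_sX+Z\}$. Each coordinate of this vector has second moment at most one.

(b) Take $\theta=(\phi,\psi)$ and $K_s\theta=(\sqrt{1-s}\,\phi,\sqrt s\,\psi)$. Put
\[
 \rho(x,x')=|\psi(x)-\psi(x')|^2-|\phi(x)-\phi(x')|^2,\qquad q_s(x,x')=|K_s(\theta(x)-\theta(x'))|^2 .
\]
Let $X'$ and $X''$ be independent draws from the posterior given $K_s\theta(X)+Z$. The derivative~\eqref{eq:deriv} equals
\[
 \tfrac12\E\big\{|\langle\psi\rangle-\psi(x)|^2-|\langle\phi\rangle-\phi(x)|^2\big\}
 =\E\big\{\tfrac12\rho(X,X')-\tfrac14\rho(X',X'')\,\big|\,X=x\big\}.
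\]
Unconditionally, $(X,X')$ and $(X',X'')$ have the same distribution. The mean absolute value of the derivative is therefore at most $\frac34\E|\rho(X,X')|$.

The function $v\mapsto(v-1)/(1-s+sv)$ is increasing for $v>0$. The hypothesis thus gives $|\rho|\le\gamma(s)q_s$, where
\[
 \gamma(s)=\frac{e^{2\lambda}-1}{1-s+se^{2\lambda}}+\frac{1-e^{-2\lambda}}{1-s+se^{-2\lambda}},\qquad\int_0^1\gamma(s)\,ds=4\lambda .
\]
Finally, $\E\{q_s(X,X')\}$ is twice the minimum mean-squared error of estimating $K_s\theta(X)$ from $K_s\theta(X)+Z$, so it is at most $2(a+b)$. Integrating over $s$ gives the bound $\frac34\cdot2(a+b)\cdot4\lambda=6(a+b)\lambda$. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:density}}\label{app:density}
Let $J_x(A)$ be the factor by which $A$ multiplies $m$-dimensional volume in the tangent space at $x$. We show that, for every Borel family $A(x)$ of matrices of rank $N$,
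\begin{equation}\label{eq:dens}
 \imath(X;e^tA(X))-c_t\to-\log f_X(X)+\log J_X(A(X))\quad\text{in probability.}
\end{equation}
It suffices to treat constant $A$. Indeed, countably many sets cover the space on each of which $e^{-\epsilon}A\preceq A(x)\preceq e^\epsilon A$ for a constant $A$, and there~\eqref{eq:mono} applies. By Lemma~\ref{lem:loc}, we may also replace $P_X$ by its conditional distributions on the sets of a countable partition.

Let $m=N$. We may then assume that $A$ is square and that $X$ and $f_X$ are bounded. Let $f_t$ be the density of $X_t=X+e^{-t}A^{-1}Z$, for $t\ge0$. Then
\[
 \imath(x;e^tA)=c_t+\log|\det A|-\E\{\log f_t(X_t)\,|\,X=x\}.
\]
With $Z'$ an independent copy of $Z$, continuity of translation in $L^1$ gives
\[
 \E|f_t(X_t)-f_X(X)|\le\|f_X\|_\infty\,\E\big\|f_X(\cdot+e^{-t}A^{-1}(Z-Z'))-f_X\big\|_1\to0 .
\]
Since $f_t\le\|f_X\|_\infty$, we have $\int f_t\log^2f_t\le c\int\sqrt{f_t}$. This is bounded by the Cauchy--Schwarz inequality, because $\E\{(1+|X_t|)^{N+1}\}$ is bounded. Hence $\log f_t(X_t)\to\log f_X(X)$ in $L^1$, and~\eqref{eq:dens} follows.

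For $m<N$ we may assume $X=\chi(U)$, where $\chi$ is a $C^1$ embedding of an open subset of $\R^m$. The RV $U$ has the density $f_X(\chi(u))\prod_k\sigma_k(\mathcal J_\chi(u))$. Apply Proposition~\ref{prop:main} to the input $U$ and the lossless system $A\chi$. It shows that $\imath(X;e^tA)$ differs from the pointwise information of $U$ for the matrix $e^tA\mathcal J_\chi(U)$ by a term tending to zero in probability. The case already proved, applied to $U$, now gives~\eqref{eq:dens}.

By~\eqref{eq:cells}, $g$ is bi-Lipschitz on each cell. Such maps preserve rectifiability and Hausdorff null sets, so $Y$ has a density of the stated kind. The three limits follow from~\eqref{eq:dens}, applied to $X$ and to $Y$. By~\eqref{eq:pointwise}, $\ell(X)=-\log f_X(X)+\log f_Y(Y)+\log J(X)$ almost surely. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:dim}}\label{app:dim}
Write $T=T_n$, and let $o_P(1)$ denote terms that tend to zero in probability. In the first three steps $A$ is a fixed matrix of rank $N$ with singular values $\sigma_k\in[e^{-\lambda},e^\lambda]$.

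\emph{Step 1: Scaling.} For $c\in\R$,
\[
 \jb(x,e^cA)-\jb(x,A)=\frac1T\int_0^c\big(\imath(x;e^{T+s}A)-\imath(x;e^sA)\big)\,ds .
\]
The second term in the integrand is at most $\imath(x;e^{|c|}A)$, which is finite and independent of $n$. By~\eqref{eq:mono}, the first differs from $\imath(x;e^T\Id)$ by at most
\[
 \imath(x;e^{T+\lambda+|c|}\Id)-\imath(x;e^{T-\lambda-|c|}\Id),
\]
whose mean is at most $2N(\lambda+|c|)$. Lemma~\ref{lem:quant} therefore gives
\begin{equation}\label{eq:scale}
 \jb(X,e^cA)=\jb(X,A)+c\,\delta_n(X)+o_P(1).
\end{equation}

\emph{Step 2: Each direction has weight at most one.} Put $a^+=\sum_k\log^+\sigma_k$ and $a^-=-\sum_k\log^+(1/\sigma_k)$. For any set $S$ of positive probability, \eqref{eq:loc} gives
\[
 \int_Sj_t(x,A)\,dP_X=\int_S\big(\imath_S(x;e^tA)-\imath_S(x;e^t\Id)\big)\,dP_X+R_S(e^t\Id)-R_S(e^tA).
\]
By Lemma~\ref{lem:channel}(a), the integral on the right lies between $a^-P_X(S)$ and $a^+P_X(S)$. By Lemma~\ref{lem:loc},
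\[
 \int_0^T|R_S(e^t\Id)-R_S(e^tA)|\,dt\le\int_0^T\big(R_S(e^{t-\lambda}\Id)-R_S(e^{t+\lambda}\Id)\big)\,dt\le\frac{2\lambda}e\le\lambda,
\]
since the middle integral telescopes and $0\le R_S\le1/e$. This bound does not depend on $S$. Choosing $S=\{\jb(\cdot,A)>a^+\}$ and $S=\{\jb(\cdot,A)<a^-\}$, we find
\begin{equation}\label{eq:cap}
 \E\{(\jb(X,A)-a^+)^+\}\le\frac\lambda T,\qquad\E\{(a^--\jb(X,A))^+\}\le\frac\lambda T .
\end{equation}

\emph{Step 3: Fixed matrices.} Apply~\eqref{eq:cap} to $A/\sigma_m$ and use~\eqref{eq:scale}. For each $m=1,\dots,N$,
\[
 \delta_n(X)\log\sigma_m-\sum_k\log^+\frac{\sigma_m}{\sigma_k}-o_P(1)\le\jb(X,A)\le\delta_n(X)\log\sigma_m+\sum_k\log^+\frac{\sigma_k}{\sigma_m}+o_P(1).
\]
Apart from the $o_P(1)$ terms, the upper bound equals $\Lambda^+_{\delta_n(X)}(A)$ when $m-1\le\delta_n(X)\le m$. The lower bound equals $\Lambda^-_{\delta_n(X)}(A)$ when $N-m\le\delta_n(X)\le N-m+1$. As there are finitely many $m$,
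\begin{equation}\label{eq:fixed}
 \Lambda^-_{\delta_n(X)}(A)-o_P(1)\le\jb(X,A)\le\Lambda^+_{\delta_n(X)}(A)+o_P(1).
\end{equation}

\emph{Step 4: The Jacobian matrix.} On an $\epsilon$-cell $C$, relations~\eqref{eq:mono}, \eqref{eq:cells}, and~\eqref{eq:scale} give
\[
 |\jb(X,\J(X))-\jb(X,A_C)|\le2N\epsilon+o_P(1).
\]
The logarithms of corresponding singular values of $\J(X)$ and $A_C$ differ by at most $\epsilon$, so the values of $\Lambda^\pm_\delta$ differ by at most $N\epsilon$. Since $\epsilon$ is arbitrary, \eqref{eq:fixed} holds with $\J(X)$ in place of $A$. The RVs $\jb(X,\J(X))$ are uniformly integrable by Proposition~\ref{prop:main}, and $|\Lambda^\pm_\delta(\J(X))|\le N\lambda_W$. We may thus take expectations, and~\eqref{eq:avg} gives~\eqref{eq:bounds}.

\emph{Step 5: Sharpness.} Choose $w_k\in[0,1]$ with $\sum_kw_k=\delta$ and $\sum_kw_k\log\sigma_k=\nu$. Let $X_1,\dots,X_N\in[0,1]$ be independent, where $X_k$ has independent, identically distributed binary digits of entropy $w_k\log2$. By the law of large numbers, $X_k$ has local dimension $w_k$. Put $X=\sum_kX_kv_k$, where the $v_k$ are the right singular vectors of $A$.

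Both $\imath(X;e^t\Id)$ and $\imath(X;e^tA)$ are sums of the corresponding scalar quantities for the $X_k$. By Lemma~\ref{lem:quant}, $X$ has local dimension $\delta$. By~\eqref{eq:scale}, applied to each $X_k$, we have $\jb(X,A)\to\nu$ in probability. The system $A$ is tame, so uniform integrability and~\eqref{eq:avg} finish the proof. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:det}}\label{app:det}
For $g(x)=2x$ the loss is zero, $H_t(Y)=H_{t+\log2}(X)$, and $H(\hat Y_k)=H(\hat X_{k+1})$. The averages in (ii) and (iii) telescope, and by~\eqref{eq:quant} both equal $-H(\hat X_n)/n+o(1)$. Each of (ii) and (iii) forces this to converge to $-N\log2$, which is (i).

Assume (i). By Lemma~\ref{lem:quant}, $\E\{\delta_n(X)\}\to N$, so $\delta_n(X)\to N$ in probability. By dominated convergence, both bounds in~\eqref{eq:bounds} tend to $\E\{\log|\det\J(X)|\}$. This proves (ii).

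To prove (iii), put
\[
 a(t)=h(X+e^{-t}Z)=H_t(X)-Nt+\tfrac N2\log(2\pi e),\qquad b_k=H(\hat X_k)-NT_k .
\]
We show that $d(X)=N$ implies
\begin{equation}\label{eq:ab}
 \frac1{T_n}\int_0^{T_n}a(t)\,dt-\frac1n\sum_{k=1}^nb_k\to0 .
\end{equation}
This suffices. Indeed, $H_t(X)-H_t(Y)$ is bounded, so Lemma~\ref{lem:quant} gives $H(\hat Y_0)<\infty$ and $d(Y)=N$. Subtracting~\eqref{eq:ab} for $Y$ from~\eqref{eq:ab} for $X$ turns (ii) into (iii).

Both $a(t)$ and $b_k$ are non-increasing, with $a(t)=o(t)$ and $b_k=o(k)$. The integral mean in~\eqref{eq:ab} may therefore be replaced by $\frac1n\sum_{k=1}^na(T_k)$. Likewise, shifting $k$ by a fixed integer $m\ge1$ changes either mean by $o(1)$.

\emph{Lower bound on $a$.} Given $X$, let $X'$ be uniform on $Q_{k+m}(X)$. Then $b_{k+m}=h(X')\le h(X'+2^{-k}Z)$. With $\epsilon=2^{-m}$, the observation $2^kX'+Z$ can be produced by adding
\[
 2^kX+\sqrt{1-\epsilon}\,Z_1\qquad\text{and}\qquad2^k(X'-X)+\sqrt\epsilon\,Z_2,
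\]
where $Z_1,Z_2$ are independent standard Gaussian vectors. These two observations are conditionally independent given $(X,X')$, so $I(X';2^kX'+Z)$ is at most the sum of their mutual informations with $(X,X')$. The first is at most $H_{T_k}(X)-\frac N2\log(1-\epsilon)$ by Lemma~\ref{lem:channel}(a). The second is at most $N\epsilon/2$, because $|2^k(X'-X)|^2\le N\epsilon^2$. Hence
\begin{equation}\label{eq:lower}
 b_{k+m}\le a(T_k)+\tfrac N2\big(2^{-m}-\log(1-2^{-m})\big).
\end{equation}

\emph{Upper bound on $a$.} Let $D_k=\lfloor2^kX+2^{-m}Z\rfloor-\lfloor2^kX\rfloor$ and $q_k=\Pr(D_k\ne0)$. The differential entropy of an RV is at most the entropy of its integer part. Therefore
\begin{equation}\label{eq:upper}
 a(T_{k+m})\le b_k+H(D_k)\le b_k+c\sqrt{q_k},
\end{equation}
where $c$ depends only on $N$. For the last step, note that given $D_k\ne0$ each coordinate of $D_k$ has mean absolute value at most $2/q_k$. This gives $H(D_k)\le\eta(q_k)+\eta(1-q_k)+Nq_k\log(c'/q_k)$.

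The position of $Q_{k+m}(X)$ inside $Q_k(X)$ takes $2^{mN}$ values and has entropy at least $H(\hat X_{k+m})-H(\hat X_k)$. Its divergence from the uniform distribution is thus at most $b_k-b_{k+m}$. If $D_k\ne0$, then either $|Z|>2^{m/2}$, or $2^kX$ lies within $2^{-m/2}$ of the boundary of its unit cube. The second event involves a fraction of at most $4N2^{-m/2}$ of the positions. By Pinsker's inequality,
\[
 q_k\le\Pr(|Z|>2^{m/2})+4N2^{-m/2}+\sqrt{b_k-b_{k+m}} .
\]
The mean of $b_k-b_{k+m}$ over $k\le n$ tends to zero. By concavity of the square root, $\limsup_n\frac1n\sum_{k\le n}\sqrt{q_k}$ tends to zero as $m\to\infty$. Average~\eqref{eq:lower} and~\eqref{eq:upper} over $k\le n$, let $n\to\infty$, and then let $m\to\infty$. This proves~\eqref{eq:ab}. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:ss}}\label{app:ss}
Let $\tau=\log(1/\beta)$, and let the singular values of $A$ lie in $[e^{-\lambda},e^\lambda]$. Put $G(t)=H_t(AX)-H_t(X)=\E\{j_t(X,A)\}$. By Lemma~\ref{lem:channel}(a), $|G|\le N\lambda$.

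Let $F$ be an event of positive probability that fixes $U_0,\dots,U_{m-1}$. For a matrix $B$, define
\[
 D_F(B)=D(P_{BX+Z|F}\,\|\,P_{BX+Z}).
\]
This quantity lies in $[0,-\log\Pr(F)]$, and by data processing it is non-decreasing with respect to $\preceq$. We have $\E\{\imath(X;B)|F\}=I(X;BX+Z|F)+D_F(B)$. Given $F$, the input is distributed as a translate of $\beta^mX$. Hence
\begin{equation}\label{eq:cyl}
 \E\{j_t(X,A)\,|\,F\}=G(t-m\tau)+D_F(e^tA)-D_F(e^t\Id).
\end{equation}
The last difference is at most $D_F(e^{t+\lambda}\Id)-D_F(e^{t-\lambda}\Id)$ in absolute value. This is an increment of a bounded monotone function, so it is integrable over $t\in\R$.

Take $m=1$ and average~\eqref{eq:cyl} over $F$. It follows that $G(t)-G(t-\tau)$ is integrable. Thus $\int_{T-\tau}^TG(t)\,dt$ converges as $T\to\infty$, and $\Phi(A)$ exists. The function $\Phi$ is non-decreasing with respect to $\preceq$, and $\Phi(e^cA)-\Phi(A)\le Nc$ for $c\ge0$. In particular it is continuous.

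For general $m$, equation~\eqref{eq:cyl} now gives
\begin{equation}\label{eq:weak}
 \E\{\jb(X,A)1_F\}\to\Pr(F)\Phi(A).
\end{equation}
Every event $\{X\in C\}$ can be approximated in probability by finite disjoint unions of such events $F$. The RVs $\jb(X,A)$ are uniformly integrable by Proposition~\ref{prop:main}. Hence~\eqref{eq:weak} also holds for $F=\{X\in C\}$.

Let $C$ be an $\epsilon$-cell of $g$. By~\eqref{eq:mono} and~\eqref{eq:weak}, all limit points of $\int_C\jb(x,\J(x))\,dP_X$ lie between $P_X(C)\Phi(e^{-\epsilon}A_C)$ and $P_X(C)\Phi(e^\epsilon A_C)$. So does $\int_C\Phi(\J(x))\,dP_X$, and the two endpoints differ by at most $2N\epsilon P_X(C)$.

Sum over finitely many cells. The contribution of the remaining cells is uniformly small, by the uniform integrability of $\jb(X,\J(X))$ and the bound $|\Phi(\J(X))|\le N\lambda_W$. Letting $\epsilon\to0$ gives $\E\{\jb(X,\J(X))\}\to\E\{\Phi(\J(X))\}$. The claim follows from~\eqref{eq:avg}. \hfill$\blacksquare$

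\end{document}
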